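# Extremality of the hyperbolic penalty among monotone penalty maps for matrix inequality constrained programming

Claude

*Autonomous unpublished manuscript*

Smooth augmented Lagrangian methods for a matrix inequality $G(x)\preceq 0$ replace $G$ by $p\,\Phi(G/p)$. The hyperbolic penalty $\Phi(Y)=(I-Y)^{-1}-I$ is commonly chosen because its derivatives are cheap. We compare it with all $C^2$ maps, spectral or not, which have the same second derivative at the origin and whose multiplier update fixes KKT pairs and preserves semidefiniteness. For matrices of order at least two, it is the greatest of these maps on the negative cone. On every program and for every $p$, it converges locally linearly, in the sense of the linearized iteration, whenever a competitor does. If the constraint is active, its convergence factor is no larger. A competitor which differs from it at a singular negative semidefinite matrix fails on some program where the hyperbolic penalty succeeds. The proofs cover damped updates and all symmetric cones without a half-line factor, activity being required in each factor.

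*Keywords:* Matrix inequality; Augmented Lagrangian; Spectral penalty; Rate of convergence; Monotone map; Symmetric cone

## 1. Introduction

This paper is about the choice of the penalty in smooth multiplier methods for the program

$$\begin{aligned}&\text{minimize}\quad f(x),\ x\in\mathbb R^n\\ &\text{subject to}\quad G(x)\preceq 0.\end{aligned}\tag{1}$$

Here $f$ and $G$ are of class $C^2$, and $G$ takes values in a Euclidean space $E$ ordered by a proper cone $K$, that is, a closed convex pointed cone with interior points. The main case is $E=\mathbb S^m$, $K=\mathbb S^m_+$, where (1) is a nonlinear semidefinite program.

The multiplier methods of Polyak [1] and of Ben-Tal and Zibulevsky [2] were carried over to matrix inequalities in [3,4]. They use a *spectral* penalty, obtained by applying a scalar function $\phi$ to the eigenvalues. The code PENNON takes the hyperbolic function $\phi(t)=(1-t)^{-1}-1$. Noll [5] lists axioms for $\phi$ and proves local linear convergence for this particular function. Stingl [6] and Zhang, Li and Wu [7] treat classes of functions. None of these theorems ranks the penalties. The reason given for the hyperbolic one is computational: its derivatives have closed forms and need no eigenvalue decomposition [8, section 2.4], [9].

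We ask what this convenience costs. Could another function $\phi$, or a map which is not spectral at all, converge faster on some program, or tolerate a larger penalty parameter?

To admit many competitors, we call $\Phi$ a *penalty map* if it is a $C^2$ map from an open set containing $-K$ into $E$ such that

$(\Phi_1)$ $\Phi(0)=0$, and $\Phi'(Y)^*U=U$ whenever $Y\in -K$, $U\in K^*$ and $\langle U,Y\rangle=0$.

$(\Phi_2)$ $\langle U,\Phi''(0)[H,H]\rangle>0$ for all $U\in\operatorname{int}K^*$ and $H\ne0$.

$(\Phi_3)$ $\Phi'(Y)^*K^*\subset K^*$ for all $Y\in -K$.

The first two axioms are necessary if the method is to compute projections onto $-K$; see section 2. The third says that $\Phi$ is monotone on $-K$, so that updated multipliers stay in $K^*$. We assume neither convexity nor any invariance. A spectral penalty on $\mathbb S^m$ qualifies if $\phi(0)=0$, $\phi'(0)=1$, $\phi''(0)>0$ and $\phi$ is matrix monotone of order $m$ on $(-\infty,0]$. Convex combinations of the maps $Y\mapsto Y(I-BY)^{-1}$ with $B\succ0$ give examples which are not spectral.

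The augmented Lagrangian is

$$F(x,U,p)=f(x)+\langle U,\,p\,\Phi(G(x)/p)\rangle,\tag{2}$$

and the method reads as follows.

> **Augmented Lagrangian algorithm with fixed penalty**
>
> Fix $p>0$ and $0<\omega\le1$.
>
> 1. Choose $U_1\in K^*$.
> 2. Given $U_k$, compute a local minimum $x_{k+1}$ of $F(\cdot,U_k,p)$.
> 3. Put $U_{k+1}=(1-\omega)U_k+\omega\,\Phi'(G(x_{k+1})/p)^*U_k$ and return to step 2.

For $\omega=1$ this is the method of [5] once its penalty parameter has settled. PENNON also uses damping [8, section 2.7].

A comparison needs a normalization, because passing from $\Phi$ to $p\,\Phi(\cdot/p)$ divides $\Phi''(0)$ by $p$. We hold $\Phi''(0)$ fixed. By Lemmas 6 and 7, this fixes the largest curvature which the penalty term can have at a strictly complementary solution. Under this normalization we show, for $m\ge2$, that no penalty map converges linearly where the hyperbolic one does not, and that none is faster at a solution where the constraint is active.

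There are two difficulties. A general penalty map has no functional calculus, so its second derivative at a solution must be controlled by monotonicity alone. Moreover, a more convex augmented Lagrangian need not by itself give a faster multiplier iteration, since (1) may be nonconvex and the operators involved do not commute. We resolve the first point by an inequality between two spectral radii, and the second by following the inertia of a symmetric pencil.

Sections 2–4 linearize the iteration and attach a hyperbolic penalty to each penalty map. Section 5 states the theorem. Sections 6 and 7 estimate $\Phi$ and its derivatives, and section 8 completes the proof. Section 9 returns to the example of [5] and shows that monotonicity cannot be omitted.

For spectral maps, our pointwise inequality comes down to the sign of a $2\times2$ Löwner determinant [10], and it is related to the minimality of the harmonic mean in Kubo and Ando [11]. The factor $2$ in our convergence threshold has a counterpart for the quadratic method with equality constraints [12]. To our knowledge, the pointwise inequality is new for general penalty maps, and the comparison of the iterations is new even for spectral ones. Our convergence statements are local. Global saddle points are studied in [13]. The classical augmented Lagrangian, analyzed in [14], is neither $C^2$ nor linear in $U$ and is not among our competitors.

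*Notation.* $K^*$ is the dual cone. On $E$, the relation $X\preceq Y$ means $Y-X\in K$, and $X\prec Y$ means $Y-X\in\operatorname{int}K$. For self-adjoint operators these symbols compare quadratic forms. The spectral radius is written $\operatorname{spr}$, and equals $0$ on the zero space.

## 2. Linearized iteration

Let $L(x,U)=f(x)+\langle U,G(x)\rangle$. A KKT pair $(\bar x,\bar U)$ satisfies

$$L_x(\bar x,\bar U)=0,\quad G(\bar x)\in -K,\quad \bar U\in K^*,\quad\langle\bar U,G(\bar x)\rangle=0.$$

The substitution $(G,U)\to(G/p,\,pU)$ turns the method with parameter $p$ into the method with parameter $1$. We therefore take $p=1$ in all proofs. Put

$$S=-G(\bar x),\quad A=G'(\bar x),\quad T=\Phi'(-S),$$

and let $Q$ be the self-adjoint operator with $\langle QH,H\rangle=\langle\bar U,\Phi''(-S)[H,H]\rangle$. Since $F_x(x,U,1)=L_x(x,\Phi'(G(x))^*U)$, axiom $(\Phi_1)$ gives, at the KKT pair,

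$$F_x=0,\qquad F_{xx}=L_{xx}+A^*QA.\tag{3}$$

Suppose $F_{xx}\succ0$. By the implicit function theorem, step 2 has a unique solution $x^+(U)$ near $\bar x$ for $U$ near $\bar U$. The map $U\mapsto\Phi'(G(x^+(U)))^*U$ is of class $C^1$, fixes $\bar U$, and has there the derivative

$$M=(I-QAF_{xx}^{-1}A^*)\,T^*.\tag{4}$$

DEFINITION 1. *A KKT pair is* attracting *for $\Phi$ if $F_{xx}\succ0$ and*

$$\rho:=\operatorname{spr}\big((1-\omega)I+\omega M\big)<1.$$

*We call $\rho$ the convergence factor.*

This is what we mean by local linear convergence. By [15, 10.1.3 and 10.1.4], all multiplier sequences started near an attracting $\bar U$ converge to it, and $\rho$ is the supremum of their R-linear factors.

*Remark.* Let $\Phi$ be any $C^2$ map with $\Phi(0)=0$, and apply the method with $p=\omega=1$ to the programs $\min\{\frac12\|x-a\|^2:x\preceq0\}$. Each pair $(Y,U)$ as in $(\Phi_1)$ is the KKT pair for $a=Y+U$. So $(\Phi_1)$ says exactly that the solutions of these programs are fixed points. For $a\in\operatorname{int}K^*$ we then have $S=0$, $T=I$, $F_{xx}=I+Q$ and $M=(I+Q)^{-1}$. This pair is attracting if and only if $Q\succ0$, which is $(\Phi_2)$.

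## 3. The Jordan product of a penalty map

We first identify $\Phi''(0)$. The algebra is of a classical kind, and we claim no novelty for it. Bilinear maps with property (5) below occur as quadratic vector fields on tube domains [16] and as diffusion coefficients of affine processes [17]. The proof follows the Koecher–Vinberg construction [18, chapter III].

LEMMA 2. *Suppose $\Phi$ satisfies $(\Phi_1)$ and $(\Phi_2)$. Then $X\circ Y=\frac12\Phi''(0)[X,Y]$ makes $E$ a Euclidean Jordan algebra whose cone of squares is $K$.*

*Proof.* 1) Write $\mathcal L_XY=X\circ Y$ and $X^2=X\circ X$. By $(\Phi_2)$, $H^2\in K\setminus\{0\}$ for $H\neq0$. Differentiating $\Phi'(-tX)^*U=U$ at $t=0$ gives

$$\langle U,H\circ X\rangle=0\quad\text{for all }H\in E\text{ and all orthogonal }X\in K,\ U\in K^*.\tag{5}$$

A linear map $D$ with $\langle U,DX\rangle\ge0$ for all such $X,U$ satisfies $\exp(tD)K\subset K$ for $t\ge0$ [19]. Hence each $\mathcal L_H$ lies in the Lie algebra $\mathfrak g$ of the automorphism group of $K$.

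Let $b(X)=\log\int_{K^*}\exp(-\langle U,X\rangle)\,dU$ on $\operatorname{int}K$. By [18, section I.3], $b''\succ0$, the map $-b'$ sends $\operatorname{int}K$ onto $\operatorname{int}K^*$, and $b(gX)=b(X)-\log|\det g|$ for every automorphism $g$. For $D\in\mathfrak g$, successive differentiation yields

$$\begin{gathered}b'(X)[DX]=-\operatorname{tr}D,\qquad b''(X)[Y,DX]=-b'(X)[DY],\\ b'''(X)[Y,Z,DX]=-b''(X)[Y,DZ]-b''(X)[Z,DY].\end{gathered}\tag{6}$$

With $D=\mathcal L_H$ we get $b''(X)[Y,\mathcal L_XH]=-b'(X)[H\circ Y]$, which is symmetric and positive definite in $(Y,H)$. So $\mathcal L_X$ is self-adjoint and positive with respect to $b''(X)$. By continuity, its eigenvalues are real and nonnegative for all $X\in K$.

2) Define $\tau\in K^*$ by $\langle\tau,X\rangle=\operatorname{tr}\mathcal L_X$. Suppose the face $C=K\cap\tau^\perp$ is nonzero. By (5), squaring maps $C\setminus\{0\}$ into itself. Brouwer's theorem on a compact base of $C$ gives a nonzero $X\in C$ with $X^2=\mu X$, $\mu>0$. Then $\operatorname{tr}\mathcal L_X\ge\mu$, a contradiction. Thus $\tau\in\operatorname{int}K^*$, and $\tau=-b'(e)$ for some $e\succ0$.

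Write $(\cdot|\cdot)$ for $b''(e)$. By (6), for every $Y$,

$$(Y|e^2)=-b'(e)[e\circ Y]=\operatorname{tr}\mathcal L_Y=-b'(e)[Y]=(Y|e).$$

So $D=\mathcal L_e-I$ annihilates $e$. It is skew by the last identity in (6) and self-adjoint by part 1). Therefore $e$ is a unit.

3) The last identity in (6) now reads $(Y|H\circ Z)+(Z|H\circ Y)=-b'''(e)[Y,Z,H]$. Exchanging $Z$ and $H$ shows that $(Y|Z\circ H)$ is totally symmetric, and so

$$(Y|Z\circ H)=-\tfrac12b'''(e)[Y,Z,H].\tag{7}$$

The commutator $D=[\mathcal L_Y,\mathcal L_Z]\in\mathfrak g$ annihilates $e$, so $\exp(tD)$ preserves $b'''(e)$. Consequently

$$0=(DX|X^2)=(Z\,|\,[\mathcal L_X,\mathcal L_{X^2}]Y)$$

for all $X,Y,Z$. This is the Jordan identity, and (7) shows that the algebra is Euclidean. Squares lie in $K$. Conversely, the spectral values of $X\in K$ are eigenvalues of $\mathcal L_X$, hence nonnegative, so $X$ is a square. ■

In particular, penalty maps exist only on symmetric cones.

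## 4. The hyperbolic penalty

Fix a penalty map $\Phi$, with its Jordan product and unit $e$. Multipliers are linear forms on $E$, so the method does not depend on the scalar product. From now on we use the trace form of the Jordan algebra. We need the following facts from [18, chapters II–IV].

(J1) Every $X$ equals $\sum x_iv_i$ for a Jordan frame $(v_i)$, and $X\in K$ means $x_i\ge0$ for all $i$. We have $K^*=K$. The extreme rays of $K$ are spanned by the primitive idempotents, which have norm and trace $1$. For $X,W\in K$, orthogonality is equivalent to $X\circ W=0$ and implies that $X,W$ have a common frame.

(J2) A frame splits $E$ orthogonally into spaces $E_{ij}=E_{ji}$, with $E_{ii}=\mathbb Rv_i$. For $X=\sum x_iv_i$, the operators $\mathcal L_X$ and $\mathcal P_X=2\mathcal L_X^2-\mathcal L_{X^2}$ act on $E_{ij}$ as $(x_i+x_j)/2$ and $x_ix_j$. We have $E_{ij}\ne0$ if and only if $v_i,v_j$ lie in the same irreducible factor of $K$.

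(J3) For $X\succ0$, $\mathcal P_X$ is an automorphism of $K$, and inversion has derivative $-\mathcal P_{X^{-1}}$ at $X$. In particular, inversion reverses the order on $\operatorname{int}K$.

The *hyperbolic penalty* attached to $\Phi$ is

$$\hat\Phi(Y)=(e-Y)^{-1}-e,\qquad Y\prec e.\tag{8}$$

A hat will mark all objects formed with it. We have $\hat\Phi''(0)=\Phi''(0)$, and for $S=\sum s_iv_i\in K$,

$$\hat T=\hat\Phi'(-S)=\mathcal P_{(e+S)^{-1}}=\frac1{(1+s_i)(1+s_j)}\quad\text{on }E_{ij}.\tag{9}$$

So $\hat\Phi$ is a penalty map. For $K=\mathbb S^m_+$, formula (7) gives $H\circ H=He^{-1}H$ and $\hat\Phi(Y)=e(e-Y)^{-1}e-e$ in matrix notation. If $\Phi''(0)[H,H]$ is twice the matrix square of $H$, then $e=I$ and we recover the penalty of [4,5].

Given $S=\sum s_iv_i\in K$, let $c$ be the sum of the $v_i$ with $s_i=0$. Let $E_0,E_{1/2},E_1$ be the eigenspaces of $\mathcal L_c$ for the eigenvalues $0,\frac12,1$. For matrices these are the inactive, off-diagonal and active blocks, numbered 11, 12 and 22 in [5]. At a KKT pair, the usual regularity conditions take the form

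(SC) $S+\bar U\succ0$;

(LICQ) $G'(\bar x)^*$ is injective on $E_1$.

We call $Y\preceq0$ *active* if it has a zero spectral value in each irreducible factor. For $K=\mathbb S_+^m$ this just means that $Y$ is singular. We call $\Phi$ *spectral* if $\Phi(\sum y_iv_i)=\sum\phi(y_i)v_i$ on $-K$ for some scalar function $\phi$.

## 5. Main theorem

We assume that no irreducible factor of $K$ is a half-line. This covers $\mathbb S^m_+$ for $m\ge2$, second-order cones of dimension at least $3$, and their products.

THEOREM. *Let $K$ be a proper cone without a half-line factor, let $\Phi$ be a penalty map, and let $\hat\Phi$ be the hyperbolic penalty* (8). *Fix $p>0$ and $0<\omega\le1$. Then the following statements hold.*

1. *$\Phi(Y)\preceq\hat\Phi(Y)$ for every $Y\preceq0$.*

2. *Every KKT pair of a program* (1) *which is attracting for $\Phi$ is attracting for $\hat\Phi$. A pair is attracting for $\hat\Phi$ if and only if it satisfies* (SC), (LICQ) *and*
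$$\hat F_{xx}\Big(\bar x,\bar U,\frac{2p}{2-\omega}\Big)\succ0.\tag{10}$$

3. *Suppose a KKT pair is attracting for $\Phi$, and that $G(\bar x)$ is active or $\Phi$ is spectral. Then $\hat\rho\le\rho$.*

4. *Suppose $\Phi(Y)\ne\hat\Phi(Y)$ for some active $Y$. Then some program with quadratic $f$ and linear $G$ has a KKT pair which is attracting for $\hat\Phi$ but not for $\Phi$.*

The proof occupies sections 6–8, where the hypotheses of the theorem remain in force.

## 6. Lemmas on monotone penalty maps I

It is convenient to work on $K$ with

$$\Psi(S)=-\Phi(-S),\qquad\hat\Psi(S)=e-(e+S)^{-1}.$$

Then $T=\Psi'(S)$, and $\Psi(H)=H-H^2+o(\|H\|^2)$ near $0$.

LEMMA 3. *Let $S\in K$ and $T=\Psi'(S)$.*

1. *$\Psi$ maps $K$ into $K$ and preserves the order on $K$. If $X,W\in K$ and $X\circ W=0$, then $\Psi(X)\circ W=0$.*

2. *$T$ leaves $E_0$ and $E_0\oplus E_{1/2}$ invariant. Its diagonal blocks are of the form $T_0,T_{1/2},I$, where*
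$$T_{1/2}=\mathcal L_{\Psi(S)}\mathcal L_S^{-1}\quad\text{on }E_{1/2}.\tag{11}$$

3. *$\operatorname{spr}(T_{1/2})^2\le\operatorname{spr}(T_0)$.*

*Proof.* 1) By duality, $(\Phi_3)$ says $\Psi'(X)K\subset K$ for $X\in K$. Integration along segments gives monotonicity, and $\Psi(0)=0$ gives $\Psi(K)\subset K$. If $X\circ W=0$, then $(\Phi_1)$ shows $\frac d{dt}\langle W,\Psi(tX)\rangle=\langle W,X\rangle=0$ for $t\geq 0$. Hence $\Psi(X)\perp W$.

2) The point $S$ lies in the relative interior of the face $K\cap E_0=K\cap c^\perp$, which $\Psi$ maps into itself. So $TE_0\subset E_0$. By $(\Phi_1)$, $T^*$ is the identity on $E_1$. This gives the triangular form.

For $Y\in E_{1/2}$, the elements $X_t=\exp(t\mathcal L_Y)S$ and $W_t=\exp(-t\mathcal L_Y)c$ of $K$ are orthogonal. Thus $\Psi(X_t)\circ W_t=0$, and differentiation at $0$ gives

$$c\circ T(S\circ Y)=\tfrac12\Psi(S)\circ Y.$$

Since $S\circ Y\in E_{1/2}$, the left side is $\frac12T_{1/2}(S\circ Y)$. By (J2), $\mathcal L_S$ is positive definite on $E_{1/2}$, and (11) follows.

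3) For $\kappa>0$, the automorphism $g_\kappa=\exp((\log\kappa)\mathcal L_{e-2c})$ multiplies $E_0,E_{1/2},E_1$ by $\kappa,1,\kappa^{-1}$. As $\kappa\to\infty$, the maps $g_\kappa^{-1}Tg_\kappa$ tend to $T^\flat=T_0\oplus T_{1/2}\oplus I$. Therefore $T^\flat K\subset K$.

For $X=X_0+X_{1/2}+X_1\in K$, the trace of $g_\kappa X$ bounds its norm, so

$$\|X_{1/2}\|\le\|g_\kappa X\|\le\kappa\langle e,X_0\rangle+\kappa^{-1}\langle e,X_1\rangle.$$

Minimizing over $\kappa$ gives $\|X_{1/2}\|^2\le4\langle e,X_0\rangle\langle e,X_1\rangle$. Applied to $(T^\flat)^kX$, this becomes

$$\|T_{1/2}^kX_{1/2}\|^2\le4\langle e,T_0^kX_0\rangle\langle e,X_1\rangle .$$

Since $K$ spans $E$, we get $\|T_{1/2}^k\|^2\le C\|T_0^k\|$ with $C$ independent of $k$. Now take $k$th roots. ■

LEMMA 4. *We have $\Psi(S)\succeq\hat\Psi(S)$ for every $S\in K$.*

*Proof.* 1) Let $S=tv$, with $v$ a primitive idempotent and $t>0$. Then $E_0=\mathbb Rv$, so $\Psi(tv)=\psi(t)v$ for a nondecreasing function $\psi$. Since $\psi(t)=t-t^2+o(t^2)$, we have $\psi(t)>0$ for $t>0$.

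Here $T_0=\psi'(t)$, and $T_{1/2}=(\psi(t)/t)I$ by (11). The space $E_{1/2}$ is nonzero because $K$ has no half-line factor. Lemma 3 therefore gives $\psi'(t)\ge(\psi(t)/t)^2$. This says that $1/\psi(t)-1/t$ is nonincreasing. Its limit at $0$ is $1$, and hence

$$\psi(t)\ge\frac t{1+t},\qquad\psi'(t)\ge\frac1{(1+t)^2}.\tag{12}$$

The first inequality is the claim on the extreme rays.

2) By continuity it remains to treat $S\succ0$. Put $Z=\hat\Psi(S)$, so that $0\prec Z\prec e$, and fix a primitive idempotent $u$. We construct a point below $S$ on an extreme ray at which $\langle u,\hat\Psi(\cdot)\rangle$ has the same value as at $S$.

The automorphism $g=\mathcal P_{Z^{1/2}}$ is self-adjoint and $ge=Z$. The element $gu$ lies on an extreme ray and has trace $\langle u,Z\rangle$. Thus $gu=\langle u,Z\rangle v$ for a primitive idempotent $v$. Then $Z'=gv$ lies on an extreme ray, and

$$Z'\preceq ge=Z,\qquad\langle u,Z'\rangle=\langle gu,v\rangle=\langle u,Z\rangle.$$

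The point $S'=(e-Z')^{-1}-e$ lies on the same ray as $Z'$ and satisfies $\hat\Psi(S')=Z'$. By (J3), $S'\preceq S$. Monotonicity and part 1) give

$$\langle u,\Psi(S)\rangle\ge\langle u,\Psi(S')\rangle\ge\langle u,Z'\rangle=\langle u,\hat\Psi(S)\rangle.$$

As $u$ was arbitrary, the lemma follows from (J1). ■

## 7. Lemmas on monotone penalty maps II

We now fix a KKT pair and turn to the operator $Q$.

LEMMA 5. *An attracting pair satisfies* (SC).

*Proof.* Otherwise a common frame of $S$ and $\bar U$ contains an element $w$ orthogonal to both. Let $C=K\cap\bar U^\perp$ and $\mathcal W=C-C$. For $X\in C$ and $t\ge0$ we have $S+tX\in C$. So $\Psi'(S+tX)^*\bar U=\bar U$ and $\Psi(S+tX)\in C$. Differentiation gives $QX=0$ and $TX\in\mathcal W$.

By (4), $M^*$ agrees with $T$ on $\mathcal W$. Since $T^*w=w$, the operator $M^*-I$ maps $\mathcal W$ into $\mathcal W\cap w^\perp$. This is a proper subspace of $\mathcal W$, because $w\in\mathcal W$. Hence $1$ is an eigenvalue of $M$, and $\rho\ge1$. ■

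Assume (SC) from now on. In a common frame write $S=\sum s_iv_i$ and $\bar U=\sum u_iv_i$, so that for each $i$ exactly one of $s_i,u_i$ is positive. The operator $\mathcal L_{\bar U}$ vanishes on $E_0$ and is positive definite on

$$\mathcal V=E_{1/2}\oplus E_1.$$

On $\mathcal V$ define

$$\Sigma=\mathcal L_S\mathcal L_{\bar U}^{-1},\qquad\hat R=(2\mathcal L_{\bar U})^{-1}.$$

They act on $E_{ij}\subset\mathcal V$ as $(s_i+s_j)/(u_i+u_j)$ and $1/(u_i+u_j)$. Thus $\hat R\succ0$, and $\Sigma\succeq0$ has kernel $E_1$. For matrices, the inverse of $\Sigma$ on $E_{1/2}$ gives the curvature term of the no-gap condition [5, formula (12)].

LEMMA 6. *The operator $Q$ vanishes on $E_0$ and has range in $\mathcal V$. On $\mathcal V$ we have*

$$T^*=I-Q\Sigma,\qquad\hat Q=(\Sigma+\hat R)^{-1}.\tag{13}$$

*Proof.* For $H\in E$, apply $(\Phi_1)$ to the orthogonal elements $\exp(t\mathcal L_H)S$ and $\exp(-t\mathcal L_H)\bar U$ of $K$. Differentiation at $t=0$ gives $-Q(H\circ S)-T^*(H\circ\bar U)=-H\circ\bar U$, that is,

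$$Q\mathcal L_S=(I-T^*)\mathcal L_{\bar U}.\tag{14}$$

On $E_0$ the operator $\mathcal L_S$ is invertible and $\mathcal L_{\bar U}=0$. So $QE_0=0$, and self-adjointness gives $QE\subset\mathcal V$. On $\mathcal V$, (14) is the first identity in (13).

Apply this identity to $\hat\Phi$. By (9), $\hat Q=u_j/(1+s_i)$ on $E_{ij}$ when $s_i,u_j>0$. In particular $\hat Q$ preserves $E_{1/2}$, and hence also $E_1$. For small $H\in E_1$ we have $\hat\Psi(S+H)=\hat\Psi(S)+\hat\Psi(H)$, so $\hat Q=2\mathcal L_{\bar U}$ on $E_1$. Both values agree with $(\Sigma+\hat R)^{-1}$. ■

LEMMA 7. *We have $Q\preceq\hat Q$.*

*Proof.* Fix $j$ with $u_j>0$ and put $\delta_j(X)=\langle v_j,\Psi(X)-\hat\Psi(X)\rangle$. By Lemma 4, $\delta_j\ge0$ on $K$. By Lemma 3 and $(\Phi_1)$, both $\delta_j$ and its gradient vanish on the ray $S+t(e-v_j)$, $t\ge0$. So the quadratic form $q(H)=\delta_j''(S)[H,H]$ is nonnegative on $K$, and it does not change when a multiple of $e-v_j$ is added to $H$.

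The only ray of $K$ orthogonal to $e-v_j$ is spanned by $v_j$. By compactness and self-duality, $\langle v_j,H\rangle>0$ therefore implies $H+t(e-v_j)\in K$ for large $t$. Thus $q\ge0$ on an open half-space, and so everywhere. Finally, $\hat Q-Q=\sum_ju_j\delta_j''(S)$. ■

*Remark.* We have shown $Q\preceq\hat Q\preceq2\mathcal L_{\bar U}$, with equality throughout if $S=0$. The last operator represents $\langle\bar U,\Phi''(0)[\cdot,\cdot]\rangle$. This is the curvature bound announced in the introduction.

## 8. Application of the law of inertia

By Lemmas 3 and 6, $M$ leaves $\mathcal V$ invariant and its diagonal block on $E_0$ is $T_0^*$. Writing $M_{\mathcal V}$ for the restriction, we have

$$\operatorname{spec}M=\operatorname{spec}T_0\cup\operatorname{spec}M_{\mathcal V}.\tag{15}$$

Neither $F_{xx}$ nor $M_{\mathcal V}$ changes if we compose $A$ with the orthogonal projection onto $\mathcal V$. We do so, and we regard $Q$ as an operator on $\mathcal V$. Formulas (3) and (13), with the substitution of section 2, give

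$$\hat F_{xx}(\bar x,\bar U,t)=L_{xx}+A^*(\Sigma+t\hat R)^{-1}A,\qquad t>0.\tag{16}$$

If $Q$ is invertible, put

$$R=Q^{-1}-\Sigma,\qquad\mathcal N(t)=\begin{bmatrix}L_{xx}&A^*\\A&-\Sigma-tR\end{bmatrix},\quad t\in\mathbb R.$$

For $\hat\Phi$ this agrees with the earlier definition of $\hat R$. One may think of $R$ as the operator-valued penalty parameter which $\Phi$ applies at the solution.

LEMMA 8. *Suppose $F_{xx}\succ0$ and $Q$ is invertible. Then $\mathcal N(1)$ is congruent to $\operatorname{diag}(F_{xx},-Q^{-1})$. A real number $\lambda\ne0$ is an eigenvalue of $M_{\mathcal V}$ if and only if $\mathcal N(1-1/\lambda)$ is singular. For $\Phi=\hat\Phi$, all eigenvalues of $M_{\mathcal V}$ are real.*

*Proof.* The first claim follows by taking a Schur complement. By (3), (4) and (13), the relation $V^+=M_{\mathcal V}V$ holds if and only if there is $h$ with $L_{xx}h+A^*V^+=0$ and $V^+=V+Q(Ah-\Sigma V)$. These equations are equivalent to

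$$L_{xx}h+A^*V^+=0,\qquad Ah=\Sigma V^++R(V^+-V).$$

For $V=V^+/\lambda$ they say that $(h,V^+)$ lies in the kernel of $\mathcal N(1-1/\lambda)$. A kernel vector with $V^+=0$ has $Ah=0$ and $L_{xx}h=0$, so $F_{xx}h=0$ and $h=0$. This proves the second claim.

Finally, $\hat T^*=\hat Q\hat R$ on $\mathcal V$ by (13). Thus $\hat M_{\mathcal V}=(\hat Q-\hat QA\hat F_{xx}^{-1}A^*\hat Q)\hat R$ is a product of a self-adjoint and a positive definite operator, and has real spectrum. ■

LEMMA 9. *Let $\alpha<0<\beta<1$ and $J=[1-1/\beta,\,1-1/\alpha]$. Suppose $F_{xx}\succ0$ and all real eigenvalues of $M_{\mathcal V}$ lie in $(\alpha,\beta)$. Then:*

1. *$Q\succ0$ and $R\succeq\hat R$. For $t\in J$, the matrix $\mathcal N(t)$ has $n$ positive and $\dim\mathcal V$ negative eigenvalues.*
2. *$\hat F_{xx}\succ0$ and $\operatorname{spec}\hat M_{\mathcal V}\subset(\alpha,\beta)$.*

*Proof.* 1) The operator $M_{\mathcal V}-I$ is invertible, and by (4) and (13) its range is contained in that of $Q$. So $Q$ is invertible. The map $\lambda\mapsto1-1/\lambda$ sends $\mathbb R\setminus(\alpha,\beta)$ onto $J\setminus\{1\}$. By Lemma 8, $\mathcal N(t)$ is nonsingular on all of $J\supset[0,1]$, so its inertia is constant there.

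The form $\mathcal N(0)$ is nonpositive on $\{0\}\times\mathcal V$, so it has at most $n$ positive eigenvalues. The block $F_{xx}$ already gives $\mathcal N(1)$ that many. Hence the inertia is as stated, and $-Q^{-1}\prec0$. Lemma 7 now yields $Q^{-1}\succeq\hat Q^{-1}$, that is, $R\succeq\hat R$.

2) Lemma 7 gives $\hat F_{xx}\succeq F_{xx}\succ0$. Since $0\prec\hat R\preceq R$, we have

$$\mathcal N(t)\preceq\hat{\mathcal N}(t)\preceq\mathcal N(0)\quad\text{for }t\ge0,$$

and the reverse inequalities for $t\le0$. For $t\in J$ the outer matrices are nonsingular and have the same inertia. By the monotonicity of ordered eigenvalues, $\hat{\mathcal N}(t)$ is nonsingular. Now apply Lemma 8 to $\hat\Phi$. ■

We can now combine these results.

*Proof of the Theorem.* 1) Statement 1 is Lemma 4.

2) Put $t_\omega=2/(2-\omega)>1$. Let a pair be attracting for $\Phi$. It satisfies (SC) by Lemma 5, and the real eigenvalues of $M$ lie in $(1-2/\omega,1)$. Apply Lemma 9 with $\alpha=1-2/\omega$ and $\beta$ close to $1$, so that $J\supset[0,t_\omega]$.

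If $V\in E_1$ and $A^*V=0$, then $(0,V)\in\ker\mathcal N(0)$, so $V=0$. This is (LICQ). The lower right block of $\mathcal N(t_\omega)$ is negative definite, so the inertia of this matrix gives

$$L_{xx}+A^*(\Sigma+t_\omega R)^{-1}A\succ0.\tag{17}$$

Since $R\succeq\hat R$, condition (10) follows from (16). All of this applies in particular to $\Phi=\hat\Phi$.

It remains to show that (SC), (LICQ) and (10) make a pair attracting for $\hat\Phi$. By (16), $\hat F_{xx}(\bar x,\bar U,t)\succ0$ for $0<t\le t_\omega$. So $\hat F_{xx}\succ0$, and $\hat{\mathcal N}(t)$ is nonsingular for these $t$. If $(h,V)\in\ker\hat{\mathcal N}(0)$, then $Ah=\Sigma V$ and

$$h^\top\hat F_{xx}h=-\langle V,\Sigma V\rangle+\langle\Sigma V,(\Sigma+\hat R)^{-1}\Sigma V\rangle\le0.$$

Hence $h=0$. Then $V\in\ker\Sigma=E_1$ and $A^*V=0$, so $V=0$. By Lemma 8, $\operatorname{spec}\hat M_{\mathcal V}\subset(1-2/\omega,1)$. By (9), $\operatorname{spec}\hat T_0\subset(0,1)$. Thus $\hat\rho<1$ by (15), and statement 2 is proved.

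3) If $S=0$, then $M=\hat M$ and statement 3 is trivial. Otherwise let $s_k$ be the least positive spectral value of $S$. We claim that

$$\operatorname{spr}(T_0)\ge(1+s_k)^{-2}=\operatorname{spr}(\hat T_0).\tag{18}$$

If $\Phi$ is spectral, then $T_0v_k=\psi'(s_k)v_k$, and (12) proves the claim. If $G(\bar x)$ is active, there is $j$ with $s_j=0$ and $E_{kj}\ne0$. So $(1+s_k)^{-1}$ is an eigenvalue of $\hat T_{1/2}$. By (11), Lemma 4 and (J2), $T_{1/2}$ is similar to the self-adjoint operator

$$\mathcal L_S^{-1/2}\mathcal L_{\Psi(S)}\mathcal L_S^{-1/2}\succeq\mathcal L_S^{-1/2}\mathcal L_{\hat\Psi(S)}\mathcal L_S^{-1/2}=\hat T_{1/2}$$

on $E_{1/2}$. Hence $\operatorname{spr}(T_{1/2})\ge(1+s_k)^{-1}$, and Lemma 3 gives (18).

Now fix $r\in(\rho,1)$ and put $\alpha=1-(1+r)/\omega<0$ and $\beta=1-(1-r)/\omega<1$. A real $\lambda$ lies in $(\alpha,\beta)$ exactly when $|1-\omega+\omega\lambda|<r$. So all real eigenvalues of $M$ lie in $(\alpha,\beta)$.

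The operator $T_0$ preserves the proper cone $K\cap E_0$ of $E_0$. Its spectral radius is therefore an eigenvalue [20, chapter 1], and $0\le\operatorname{spr}(T_0)<\beta$. By (18), $\operatorname{spec}\hat T_0\subset(\alpha,\beta)$. By Lemma 9 the same holds for $\hat M_{\mathcal V}$. Thus $\hat\rho<r$, and letting $r\downarrow\rho$ proves statement 3.

4) Put $S=-Y$ and $\bar U=c$, so that (SC) holds. The difference $\Delta=\Psi(S)-\hat\Psi(S)$ is a nonzero element of $K\cap E_0$. Since $c$ has a nonzero component in each irreducible factor, (J2) in a common frame of $\Delta$ and $c$ shows that $\mathcal L_\Delta\ne0$ on $E_{1/2}$. By (11) and (13), $Q\ne\hat Q$.

Identify $\mathbb R^n$ with $E$, extend $(\Sigma+t_\omega\hat R)^{-1}$ by zero on $E_0$, and for $\epsilon>0$ take $G(x)=x$ and

$$f(x)=-\langle c,x\rangle+\tfrac12\big\langle x+S,\,[\epsilon I-(\Sigma+t_\omega\hat R)^{-1}](x+S)\big\rangle.$$

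Then $(-S,c)$ is a KKT pair which satisfies (LICQ), and the matrix in (10) equals $\epsilon I$. So the pair is attracting for $\hat\Phi$.

Suppose it were attracting for $\Phi$ for arbitrarily small $\epsilon$. The operator $R$ does not depend on $\epsilon$, so (17) would give $(\Sigma+t_\omega R)^{-1}\succeq(\Sigma+t_\omega\hat R)^{-1}$, that is, $R\preceq\hat R$. Together with Lemma 9 this forces $Q=\hat Q$, a contradiction. ■

## 9. Example

We apply the theorem, with $\omega=1$, to the program of [5, section 12]:

$$\text{minimize}\ -\tfrac12(x_1^2+x_2^2)\quad\text{subject to}\quad\begin{bmatrix}-1&1-x_1&0\\1-x_1&-1&-x_2\\0&-x_2&-1\end{bmatrix}\preceq0.$$

At the solution $\bar x=(2,0)$, a common eigenbasis gives $-G(\bar x)=\operatorname{diag}(2,1,0)$ and $\bar U=\operatorname{diag}(0,0,2)$. We have $L_{xx}=-I$. The $\mathcal V$-components of $\partial G/\partial x_1$ and $\partial G/\partial x_2$ are unit vectors in $E_{33}$ and $E_{23}$.

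Let $\Phi$ be the spectral penalty of a convex increasing $C^2$ function with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)=2$. Put

$$\theta=-p\,\phi(-1/p).$$

The derivative of $p\,\Phi(\cdot/p)$ at $G(\bar x)$ multiplies matrix entries by divided differences of $p\,\phi(\cdot/p)$. These equal $1$ on $E_{33}$ and $\theta$ on $E_{23}$, and by convexity the others lie in $[0,\theta]$. Identity (14), which uses only $(\Phi_1)$, shows that the Hessian of the penalty term is also diagonal, with value $2(1-\theta)$ on $E_{23}$. On $E_{33}$ its value is $4/p$. Therefore

$$F_{xx}=\operatorname{diag}\Big(\frac4p-1,\ 1-2\theta\Big),\qquad\rho=\max\Big\{\frac p{4-p},\ \frac\theta{1-2\theta}\Big\},$$

the second formula being valid when $F_{xx}\succ0$.

For the hyperbolic penalty, $\theta=p/(1+p)$ and $\hat\rho=p/(1-p)$. The solution is attracting exactly when $p<1/2$. By the theorem, no penalty map on $\mathbb S^3$ with $\Phi''(0)[H,H]=2H^2$ makes it attracting for any $p\ge1/2$, and for $p<1/2$ none has a convergence factor below $p/(1-p)$.

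Other penalties can be worse by an unbounded factor. For $\phi(t)=-\frac12\log(1-2t)$ we find $\theta=\frac p2\log(1+2/p)$, so $\rho/\hat\rho\sim\frac12\log(1/p)$ as $p\to0$. In particular the estimate $\|U^+-\bar U\|\le Cp\|U-\bar U\|$, proved for the hyperbolic penalty in [5, Lemma 13], does not extend to the logarithmic one.

Axiom $(\Phi_3)$ cannot be dropped. The spectral penalty of $\phi(t)=\frac12(\exp(2t)-1)$ satisfies $(\Phi_1)$ and $(\Phi_2)$. At $p=1/2$ it has $\theta<1/4$ and $\rho<1/2$, although the solution is not attracting for the hyperbolic penalty. By the theorem, it must violate $(\Phi_3)$. Thus $\phi'>0$ alone does not keep matrix multipliers semidefinite, contrary to a remark in the introduction of [5].

Nor can half-line factors be admitted. On $K=\mathbb R_+$ the same exponential function is a penalty map. It violates statement 1 at $Y=-1$. It also violates statement 3 at an inactive constraint, because $\phi'(-s)=\exp(-2s)<(1+s)^{-2}$ for $s>0$.
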